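\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{Superlinear convergence of a smoothed policy iteration algorithm for semicontinuous models with regular optimal actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For discounted Markov decision processes with lower semicontinuous costs and weakly continuous transition law, policy iteration with a semicontinuous envelope step is known to converge linearly under Lyapunov and compactness conditions. This work shows that its rate can be arbitrarily close to the discount factor even in a scalar linear-quadratic problem, for a suitable smooth initial policy. It then shows that a second smoothing step, a local polynomial fit in the action variable, yields superlinear convergence. Assume that the actions are Euclidean and that, uniformly in the state, the optimal action-value function grows with exponent $r>1$ away from the optimal action, has there a Taylor expansion with remainder of order $s>r$, and the admissible set is not thin there. If the degree of the fit is at least that of the expansion, the new algorithm converges from every initial policy with order $r(s-1)/(s(r-1))$. No continuity in total variation is required. For even $r$, this order is the best possible among methods that start from a constant policy and choose actions from statewise data, with unlimited memory, and no such method is superlinear on the whole class when $s=r$.
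\end{abstract}

\section{Introduction}

The policy iteration (PI) algorithm of Howard \cite{Howard} computes the cost function of a policy at every stage, so its stages are much more expensive than those of value iteration. The usual justification is that PI is Newton's method for the optimality equation. Puterman and Brumelle \cite{PB} derived superlinear rates from this fact, assuming that the transition operator of the improvement policy depends on the cost function in a H\"older way for the operator norm. Superlinear rates are also known for finite state spaces \cite{BMZ}, and for linear-quadratic problems started at a stabilizing linear policy \cite{Hewer}. Santos and Rust \cite{SR} obtained them for discretized growth models, with constants that depend on the grid.

These results do not cover semicontinuous models, in which the cost is lower semicontinuous and the transition law is only weakly continuous. Two different point masses are always at distance two in total variation, so the hypothesis of \cite{PB} typically fails for deterministic systems. In fact, the standard improvement step need not be well defined. Different remedies were given by Yu and Bertsekas \cite{YB}, by Granzotto et al.\ \cite{Granzotto} for undiscounted deterministic systems, and by Vega-Amaya and Luque-V\'asquez \cite{VL}. The last paper is the starting point of the present one. It smooths each cost function by taking its lower semicontinuous envelope, and it proves linear convergence with the modulus already guaranteed for value iteration. This leaves the question of whether the evaluation step can be made to give a better order of convergence in these models.

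The present work shows that the envelope alone does not suffice. In a scalar linear-quadratic problem, started at a suitable smooth policy, the algorithm of \cite{VL} has an exactly geometric error at the steady state, with ratio arbitrarily close to the discount factor (Theorem \ref{LQ} below). The cause is that an exact minimization follows the small irregularities of the current cost function and reproduces them in the next one. The algorithm proposed here fits, at each state, a polynomial in the action on the largest window where the fit is within the current error bound, and then minimizes that polynomial.

Specifically, suppose that the conditions of \cite{VL} hold and the actions are Euclidean. Suppose also that, uniformly in the state, the optimal action is a minimum with growth exponent $r>1$, the function minimized has there an expansion with remainder of order $s>r$, and the admissible set is not thin there (Condition \ref{RC}). Then, with polynomials of large enough degree, the algorithm converges from any initial policy with order
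\[
p=\frac{1-1/s}{1-1/r}
\]
(Theorem \ref{MAIN}). The state space is an arbitrary Borel space, and the algorithm does not use $r$ or $s$. For nondegenerate minima the order is $2-2/s$. For every even $r$ there is a model in this class on which no local method, started at a constant policy, has a higher order; for $s=r$ no such method is superlinear (Theorem \ref{LOWER}). Here ``local'' means that the action at a state is chosen from the one-step data at that state, with any amount of memory.

The regularity condition concerns the optimal value function, so it has to be verified. A doubly exponential rate persists if it holds only on an absorbing set that the optimal process reaches in bounded time (Corollary \ref{ABS}). This is checked in Theorem \ref{REG} for a class of stabilizable, possibly nonconvex, deterministic regulators with discount factor close enough to one, whose data need be smooth only near the equilibrium. As in \cite{VL}, all steps are performed exactly, and the rates count iterations, each with one policy evaluation.

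Smoothing Newton's iterates to compensate for a loss of derivatives is the idea of Nash and Moser \cite{Moser}. Gomes et al.\ \cite{Gomes} recently applied it to viscous Hamilton--Jacobi equations: besides the local quadratic convergence of Newton's method, which they relate to PI, they give a conditional Nash--Moser criterion for small viscosity. The use of higher smoothness to locate a minimum from noisy values goes back to Polyak and Tsybakov \cite{PT}, and the choice of the window is in the spirit of Lepskii \cite{Lepski}.

\section{Markov decision model}

Let $(X,A,\{A(x):x\in X\},Q,C)$ be a Markov decision model in which: (a) the state space $X$ is a Borel space and the action space $A$ is a Borel subset of $\mathbb{R}^{m}$; (b) the admissible sets $A(x)\subset A$ are nonempty and $\mathbb{K}:=\{(x,a):a\in A(x)\}$ is a Borel set; (c) $Q$ is a stochastic kernel on $X$ given $\mathbb{K}$; (d) $C:\mathbb{K}\to\mathbb{R}$ is Borel measurable.

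Write $\Pi$ for the class of all policies and $\mathbb{F}$ for the stationary ones, that is, the Borel maps $f$ with $f(x)\in A(x)$ for all $x$. For a fixed $\alpha\in(0,1)$ put
\[
V_{\pi}(x):=E_{x}^{\pi}\sum_{t=0}^{\infty}\alpha^{t}C(x_{t},a_{t}),\qquad V_{\ast}(x):=\inf_{\pi\in\Pi}V_{\pi}(x).
\]
Whenever the integrals exist, let $Qu(x,a):=\int_{X}u(y)Q(dy|x,a)$ and
\[
Lu(x,a):=C(x,a)+\alpha Qu(x,a),\qquad Tu(x):=\inf_{a\in A(x)}Lu(x,a).
\]
For $f\in\mathbb{F}$ let $Q_{f}u(x):=Qu(x,f(x))$ and $T_{f}u(x):=Lu(x,f(x))$. The envelope $u^{e}$ is the largest lower semicontinuous function below $u$. The closed Euclidean ball with center $a$ and radius $t$ is $B(a,t)$. The \emph{least minimizer} of a lower semicontinuous function on a compact subset of $\mathbb{R}^{m}$ is its first minimizer in the lexicographic order.

The analysis of the algorithm uses two consequences of classical results.

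\begin{proposition}
\label{SEL}Let $G\subset X\times\mathbb{R}^{m}$ be a Borel set with nonempty compact sections $G_{x}$, and let $w:G\to\mathbb{R}$ be a Borel function that is lower semicontinuous on each section. Then:\smallskip

(a) the least minimizer of $w(x,\cdot)$ is a Borel function of $x$;\smallskip

(b) the set $\{x:|w(x,\cdot)|\leq t\text{ on }G_{x}\}$ is Borel for every $t\geq0$.
\end{proposition}

\begin{proof}
By the Arsenin--Kunugui theorem \cite[Thm.\ 18.18]{Kechris}, a Borel subset of $X\times\mathbb{R}^{m}$ with $\sigma$-compact sections has a Borel projection on $X$. Applying this to $\{|w|>t\}$ gives (b). Applying it to the sets $\{w\leq t\}$ shows that $\min_{G_{x}}w(x,\cdot)$ is Borel, so the minimizers form a Borel set with nonempty compact sections. Repeating the argument with the $m$ coordinate functions, one after another, gives (a).
\end{proof}

\begin{proposition}
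\label{POLY}Let $E$ be a polynomial on $\mathbb{R}^{m}$ of degree at most $k$. Suppose that $|E|\leq1$ on a ball of radius $\eta h/2$ contained in $B(a,h/2)$, where $h>0$ and $0<\eta\leq1$. Then $|\nabla E|\leq2k(6/\eta)^{k}/h$ on $B(a,h/2)$.
\end{proposition}

\begin{proof}
A polynomial in one variable, of degree at most $k$ and bounded by $1$ on $[-1,1]$, is bounded by $(2|t|)^{k}$ for $|t|\geq1$, and its derivative at $0$ is bounded by $k$. These are the inequalities of Chebyshev and Bernstein \cite{Rivlin}. The first one, on lines through the center of the small ball, gives $|E|\leq(6/\eta)^{k}$ on $B(a,h)$. Now apply the second one on segments of length $h$ with midpoint in $B(a,h/2)$.
\end{proof}

\section{Regularity condition and preliminary results}

The first two sets of conditions are those used in \cite{VL}.

\begin{condition}
\label{GC}Growth conditions: for some $W:X\to[1,\infty)$ and constants $M>0$ and $\beta\geq1$,\smallskip

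(a) $|C(x,a)|\leq MW(x)$ and $QW(x,a)\leq\beta W(x)$ on $\mathbb{K}$;\smallskip

(b) $\gamma:=\alpha\beta<1$.
\end{condition}

\begin{condition}
\label{CC}Compactness-continuity conditions:\smallskip

(a) $x\mapsto A(x)$ is upper semicontinuous, with compact values;\smallskip

(b) $C$ is lower semicontinuous;\smallskip

(c) $Qu$ is continuous on $\mathbb{K}$ for every bounded continuous $u$;\smallskip

(d) $W$ and $QW$ are continuous.
\end{condition}

Let $B_{W}(X)$ be the space of Borel functions with $\|u\|_{W}:=\sup_{X}|u|/W<\infty$, and let $L_{W}(X)$ consist of its lower semicontinuous members.

\begin{remark}
\label{KNOWN}Under Conditions \ref{GC} and \ref{CC} the following facts are known; see \cite[Section 8.5]{HL99} and \cite[Section 3]{VL}.

(a) If $u\in B_{W}(X)$, then $u^{e}\in L_{W}(X)$. If $u\in L_{W}(X)$, then $Lu$ is lower semicontinuous on $\mathbb{K}$.

(b) $T$ is a monotone contraction of $L_{W}(X)$ with modulus $\gamma$ and fixed point $V_{\ast}$. There is $f_{\ast}\in\mathbb{F}$ with $T_{f_{\ast}}V_{\ast}=V_{\ast}$, and any such policy is optimal.

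(c) For $f\in\mathbb{F}$, $T_{f}$ is a monotone contraction of $B_{W}(X)$ with modulus $\gamma$ and fixed point $V_{f}$.
\end{remark}

Fix $f_{\ast}$ as in (b) and define the normalized discrepancy function
\[
\Phi(x,a):=\frac{LV_{\ast}(x,a)-V_{\ast}(x)}{W(x)}\geq0,\qquad(x,a)\in\mathbb{K}.
\]
For $f\in\mathbb{F}$ one has
\[
V_{f}(x)-V_{\ast}(x)=W(x)\Phi(x,f(x))+\alpha Q_{f}(V_{f}-V_{\ast})(x).
\]
Let $X_{0}$ be a Borel set with $Q(X_{0}|x,f(x))=1$ for all $x\in X_{0}$, for instance $X_{0}=X$. Iterating the last identity gives
\begin{equation}
0\leq V_{f}(x)-V_{\ast}(x)\leq\frac{W(x)}{1-\gamma}\sup_{y\in X_{0}}\Phi(y,f(y)),\qquad x\in X_{0}. \label{LOSS}
\end{equation}

The third condition describes $\Phi$ as a function of the action alone.

\begin{condition}
\label{RC}Regularity conditions: there are constants $r\geq1$, $\mu>0$, $R>0$, $\eta\in(0,1]$, an integer $k\geq1$ and a nondecreasing function $\omega:[0,R]\to[0,\infty)$ with $\omega(0+)=0$ such that, for every $x\in X$:\smallskip

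(a) $\Phi(x,a)\geq\mu|a-f_{\ast}(x)|^{r}$ for all $a\in A(x)$;\smallskip

(b) for each $t\in(0,R]$, the set $A(x)\cap B(f_{\ast}(x),t)$ contains a ball of radius $\eta t$;\smallskip

(c) there is a polynomial $\varphi_{x}$ of degree at most $k$ such that
\[
|\Phi(x,a)-\varphi_{x}(a)|\leq\omega(t)t^{r}\quad\text{if }a\in A(x)\text{ and }t:=|a-f_{\ast}(x)|\leq R.
\]
\end{condition}

The condition holds \emph{with smoothness} $s\in(r,\infty)$ if $\omega(t)=Ht^{s-r}$ for some $H>0$, and with smoothness $s=\infty$ if $\omega\equiv0$. For $r>1$ put
\[
p:=\frac{1-1/s}{1-1/r}.
\]

\begin{remark}
The optimal action may lie on the boundary of $A(x)$, and no convexity is required. Part (b) holds if the sets $A(x)$ are convex, have uniformly bounded diameters and contain balls of a fixed radius. If in addition the functions $\Phi(x,\cdot)$ are uniformly strongly convex and have equicontinuous Hessians, the whole condition holds with $r=k=2$. See Santos \cite{Santos} for the second order differentiability of concave growth models, and Section \ref{APP} for a nonconvex class.
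\end{remark}

\section{The smoothed policy iteration algorithm}
\label{ALG}

Conditions \ref{GC} and \ref{CC} are in force throughout this section. Fix a degree $k$ and an enumeration of the polynomials on $\mathbb{R}^{m}$ of degree at most $k$ with rational coefficients.

Given $u\in L_{W}(X)$ and $\tau>0$, the \emph{fitted policy} $f$ is defined at each state $x$ as follows. Let $q_{x}:=Lu(x,\cdot)/W(x)$, and let $g(x)$ be its least minimizer on $A(x)$. Consider the windows
\[
A_{j}(x):=A(x)\cap B(g(x),2^{-j}),\qquad j\in\mathbb{N}_{0}.
\]
Take the smallest $j$ for which some polynomial $P$ in the list satisfies
\begin{equation}
|P-q_{x}|\leq2\tau\quad\text{on }A_{j}(x), \label{FIT}
\end{equation}
and take the first such $P$. Then $f(x)$ is the least minimizer of $P$ on $A_{j}(x)$. If there is no such $j$, put $f(x):=g(x)$. For $\tau=0$ the fitted policy is $g$.

With this rule, the algorithm is the following.

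\begin{description}
\item[Initial step.] Take any $f_{0}\in\mathbb{F}$, and put $u_{0}:=V_{f_{0}}^{e}$ and $n:=0$.

\item[Smoothed improvement step.] Compute $\tau_{n}:=\|u_{n}-Tu_{n}\|_{W}/(1-\gamma)$. Let $f_{n+1}$ be the fitted policy for $u_{n}$ and $\tau_{n}$.

\item[Evaluation step.] Compute $V_{f_{n+1}}$.

\item[Envelope step.] Put $u_{n+1}:=(\min\{V_{f_{n+1}},Tu_{n}\})^{e}$. Increase $n$ by one and return to the smoothed improvement step.
\end{description}

The minimum in the last step is there because a fitted policy need not improve on its predecessor at every state. Part (c) of the next lemma is the main estimate.

\begin{lemma}
\label{KEY}Let $u\in L_{W}(X)$ and $\tau>0$ satisfy $\|u-V_{\ast}\|_{W}\leq\tau$, and let $f$ be the fitted policy. Then:\smallskip

(a) $f\in\mathbb{F}$;\smallskip

(b) $\Phi(x,g(x))\leq2\tau$ and $\Phi(x,f(x))\leq6\tau$ for all $x\in X$;\smallskip

(c) if Condition \ref{RC} holds at the state $x$, and $h=2^{-i}\leq R/2$, $i\in\mathbb{N}_{0}$, satisfies
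\begin{equation}
2\omega(2h)(2h)^{r}\leq\tau\leq\frac{\mu}{6}\Big(\frac{h}{2}\Big)^{r}, \label{WIN}
\end{equation}
then $t:=|f(x)-f_{\ast}(x)|\leq h/2$ and
\[
\mu t^{r}\leq\Phi(x,f(x))\leq\Gamma\frac{\tau}{h}\,t,\qquad\Gamma:=16k(6/\eta)^{k}.
\]
\end{lemma}

\begin{proof}
(a) By Proposition \ref{SEL}(a), $g$ is Borel, and so is the least minimizer of a fixed $P$ on $A_{j}(x)$. By Proposition \ref{SEL}(b), the states at which a fixed pair $(j,P)$ satisfies (\ref{FIT}) form a Borel set. There are countably many pairs, so $f$ is Borel.

(b) Fix $x$ and write $a_{\ast}:=f_{\ast}(x)$ and $v:=V_{\ast}(x)/W(x)$. Condition \ref{GC} gives
\begin{equation}
|q_{x}-v-\Phi(x,\cdot)|\leq\tau\quad\text{on }A(x). \label{NOISE}
\end{equation}
Moreover, $q_{x}(g(x))\leq q_{x}(a_{\ast})\leq v+\tau$, and (\ref{FIT}) gives $q_{x}(f(x))\leq q_{x}(g(x))+4\tau$. Both bounds now follow from (\ref{NOISE}).

(c) By (b), Condition \ref{RC}(a) and (\ref{WIN}), the points $g(x)$ and $f(x)$ lie in $B(a_{\ast},h/2)$. Hence
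\[
A(x)\cap B(a_{\ast},h/2)\subset A_{i}(x)\subset B(a_{\ast},2h).
\]
Condition \ref{RC}(c), (\ref{WIN}) and (\ref{NOISE}) then give
\[
|q_{x}-v-\varphi_{x}|\leq3\tau/2\quad\text{on }A_{i}(x).
\]
So a rational approximation of $v+\varphi_{x}$ satisfies (\ref{FIT}) on $A_{i}(x)$. It follows that the rule selects a pair $(j,P)$ with $A_{j}(x)\supset A_{i}(x)$.

The polynomial $E:=P-v-\varphi_{x}$ is therefore bounded by $4\tau$ on $A(x)\cap B(a_{\ast},h/2)$. By Condition \ref{RC}(b) and Proposition \ref{POLY},
\[
|\nabla E|\leq\frac{\Gamma\tau}{2h}\quad\text{on }B(a_{\ast},h/2).
\]
Since $a_{\ast}\in A_{j}(x)$, one has $P(f(x))\leq P(a_{\ast})$. Also $\varphi_{x}(a_{\ast})=0$. Thus
\[
\varphi_{x}(f(x))\leq E(a_{\ast})-E(f(x))\leq\frac{\Gamma\tau}{2h}\,t.
\]
Finally, (\ref{WIN}) implies $\omega(2h)\leq\mu/2$, so that
\[
\Phi(x,f(x))\leq\varphi_{x}(f(x))+\frac{\mu}{2}t^{r}\leq\frac{\Gamma\tau}{2h}\,t+\frac{1}{2}\Phi(x,f(x)).
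\]
This is the upper bound. The lower one is Condition \ref{RC}(a).
\end{proof}

\medskip
The errors of the algorithm are denoted by
\[
\varepsilon_{n}:=\|u_{n}-V_{\ast}\|_{W},\qquad\delta_{n}:=\|V_{f_{n}}-V_{\ast}\|_{W}.
\]

\begin{theorem}
\label{MAIN}Suppose that Conditions \ref{GC} and \ref{CC} hold, and let $f_{0}\in\mathbb{F}$ be arbitrary. Then:\smallskip

(a) for all $n$, one has $V_{\ast}\leq u_{n+1}\leq Tu_{n}\leq u_{n}$ and
\[
\varepsilon_{n+1}\leq\gamma\varepsilon_{n},\qquad\varepsilon_{n}\leq\delta_{n},\qquad\delta_{n+1}\leq6(1-\gamma)^{-2}\varepsilon_{n}.
\]

Suppose in addition that Condition \ref{RC} holds with the degree $k$ used by the algorithm. Then:\smallskip

(b) if $r>1$, the convergence is superlinear: for each $\kappa>0$, $\delta_{n+1}\leq\kappa\delta_{n}$ for all large $n$;\smallskip

(c) if $r>1$ and the condition holds with smoothness $s\in(r,\infty]$, then
\[
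\delta_{n+1}\leq K\varepsilon_{n}^{p}\leq K\delta_{n}^{p}\qquad\forall n\in\mathbb{N}_{0},
\]
where $K$ depends only on $\gamma$ and the constants of Condition \ref{RC}; in particular, $\delta_{n}=O(\exp(-cp^{n}))$ for some $c>0$;\smallskip

(d) if $r=1$, then $f_{n}=f_{\ast}$ for all large $n$.
\end{theorem}

\begin{proof}
(a) The argument is that of \cite[Lemma 4.1]{VL}. Since $V_{\ast}=TV_{\ast}$ is lower semicontinuous, induction gives $V_{\ast}\leq u_{n}\leq V_{f_{n}}$. Hence $Tu_{n}\leq T_{f_{n}}V_{f_{n}}=V_{f_{n}}$. As $Tu_{0}$ is lower semicontinuous, $Tu_{0}\leq u_{0}$. If $Tu_{n}\leq u_{n}$, then $u_{n+1}\leq Tu_{n}\leq u_{n}$. So the lower semicontinuous function $Tu_{n+1}$ lies below both $Tu_{n}$ and $V_{f_{n+1}}$, and thus below $u_{n+1}$.

This proves the chain of inequalities. By Remark \ref{KNOWN}(b), it follows that $\varepsilon_{n+1}\leq\gamma\varepsilon_{n}$ and
\begin{equation}
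\varepsilon_{n}\leq\tau_{n}\leq\frac{\varepsilon_{n}}{1-\gamma}. \label{TAU}
\end{equation}
If $\tau_{n}=0$, then $u_{n}=V_{\ast}$ and all later policies are optimal; under Condition \ref{RC}(a) they equal $f_{\ast}$. So assume from now on that $\tau:=\tau_{n}>0$. Lemma \ref{KEY} applies, and its part (b), with (\ref{LOSS}) and (\ref{TAU}), gives the bound on $\delta_{n+1}$. Note that $\tau_{n}\to0$.

(b) When $r>1$ and $h$ is as in Lemma \ref{KEY}(c), eliminating $t$ yields
\begin{equation}
\Phi(x,f_{n+1}(x))\leq\mu^{-1/(r-1)}\Big(\frac{\Gamma\tau}{h}\Big)^{r/(r-1)}. \label{ONE}
\end{equation}
Fix $\Lambda$ with $\mu(\Lambda/2)^{r}\geq6$, and let $h$ be the power of two in $[\Lambda\tau^{1/r},2\Lambda\tau^{1/r})$. The second inequality in (\ref{WIN}) holds. For small $\tau$ one has $h\leq\min\{1,R/2\}$ and $2\omega(2h)(4\Lambda)^{r}\leq1$, so the first one holds too. The right side of (\ref{ONE}) is then at most
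\[
\mu^{-1/(r-1)}(\Gamma/\Lambda)^{r/(r-1)}\tau.
\]
Since $\Lambda$ may be arbitrarily large, (\ref{LOSS}) and (\ref{TAU}) give (b).

(c) For $s<\infty$, let $h$ be the power of two with
\[
2H(2h)^{s}\leq\tau<2H(4h)^{s}.
\]
For $s=\infty$, let $h$ be the largest power of two not exceeding $\min\{1,R/2\}$. In both cases the first inequality in (\ref{WIN}) holds, and $\tau/h$ is at most a constant times $\tau^{1-1/s}$. Because $s>r$, the other requirements on $h$ hold whenever $\tau\leq\bar{\tau}$, where $\bar{\tau}>0$ depends only on the constants of Condition \ref{RC}.

If $\tau_{n}\leq\bar{\tau}$, then (\ref{ONE}), (\ref{LOSS}) and (\ref{TAU}) give $\delta_{n+1}\leq K\varepsilon_{n}^{p}$. If $\tau_{n}>\bar{\tau}$, then $\varepsilon_{n}>(1-\gamma)\bar{\tau}$, and the same bound follows from (a) after enlarging $K$. For the last assertion, $\delta_{n}':=K^{1/(p-1)}\delta_{n}$ tends to zero and satisfies $\delta_{n+1}'\leq(\delta_{n}')^{p}$.

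(d) Choose $h$ as in (b), with $\Lambda>\Gamma/\mu$. For large $n$, Lemma \ref{KEY}(c) gives $\mu t\leq(\Gamma/\Lambda)t$ at every state. Hence $t=0$.
\end{proof}

\medskip
In a nonconvex model there may be states with several optimal actions, and $V_{\ast}$ may be discontinuous. The next result allows this in the transient part of the state space.

\begin{corollary}
\label{ABS}Suppose that Conditions \ref{GC} and \ref{CC} hold. Let $X_{0}$ be a Borel set and $N\in\mathbb{N}_{0}$ be such that:\smallskip

(i) Condition \ref{RC} holds for the states of $X_{0}$, with $r>1$, smoothness $s>r$ and the degree $k$ used by the algorithm;\smallskip

(ii) $Q(X_{0}|x,a)=1$ for $x\in X_{0}$ and $a\in A(x)\cap B(f_{\ast}(x),R)$;\smallskip

(iii) $P_{x}^{f_{\ast}}[x_{N}\in X_{0}]=1$ for all $x\in X$.\smallskip

\noindent Then there is $K$ such that, for every initial policy, $\varepsilon_{n+N+1}\leq K\varepsilon_{n}^{p}$ for all large $n$. Hence $\delta_{n}\leq\varepsilon$ after $O(\log\log(1/\varepsilon))$ iterations, as $\varepsilon\to0$.
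\end{corollary}

\begin{proof}
Take $\tau_{n}\leq\bar{\tau}$ and choose $h$ as in the proof of Theorem \ref{MAIN}(c). By Lemma \ref{KEY}(c) and (ii), the process governed by $f_{n+1}$ does not leave $X_{0}$. So (\ref{ONE}) and (\ref{LOSS}) give
\[
u_{n+1}-V_{\ast}\leq V_{f_{n+1}}-V_{\ast}\leq K\varepsilon_{n}^{p}W\quad\text{on }X_{0}.
\]
By Theorem \ref{MAIN}(a) and (iii), on the whole of $X$,
\[
u_{n+N+1}\leq T_{f_{\ast}}^{N}u_{n+1}=V_{\ast}+\alpha^{N}Q_{f_{\ast}}^{N}(u_{n+1}-V_{\ast})\leq V_{\ast}+K\varepsilon_{n}^{p}W.
\]
The iteration count follows from this and Theorem \ref{MAIN}(a).
\end{proof}

\section{Lower bounds for the rate of convergence}

This section shows that the order $p$ is sharp for even $r$, and that the envelope step alone does not achieve it.

For the first result let $X$ be countable and discrete, so that $u^{e}=u$, and let $W\equiv1$. Consider a method that produces policies $f_{n}\in\mathbb{F}$ and bounded auxiliary functions $U_{n}:X\to\mathbb{R}^{m_{n}}$, with $U_{0}=V_{f_{0}}$. Its information at the state $x$ and stage $n$ is
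\[
I_{n}(x):=\big(A(x),\ C(x,\cdot),\ U_{n}(x),\ QU_{n}(x,\cdot)\big).
\]
The method is \emph{local} if, for each $n$, the action $f_{n+1}(x)$ is a function of $I_{n}(x)$, and $U_{n+1}(x)$ is a function of $I_{n}(x)$ and $V_{f_{n+1}}(x)$.

These two functions are arbitrary. They may depend on $n$ and on the model, and hence on global quantities such as $\tau_{n}$. The vector $U_{n}$ may store all earlier iterates. What is excluded is treating differently two states that carry the same information. Value iteration and standard PI, with least minimizers, are local, and so is the algorithm of Section \ref{ALG}.

\begin{theorem}
\label{LOWER}Let $\alpha\in(0,1)$, let $r\geq2$ be an even integer and let $r\leq s<\infty$. There are $c\in(0,1)$ and a model with countable discrete state space, $A(x)\equiv[-1,1]$ and $W\equiv1$, satisfying Conditions \ref{GC} and \ref{CC}, such that:\smallskip

(a) if $s>r$, Condition \ref{RC} holds with smoothness $s$ and $k=\lceil s\rceil-1$, and every local method with constant $f_{0}$ satisfies
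\[
\|V_{f_{n}}-V_{\ast}\|_{W}\geq c^{(p^{n+1}-1)/(p-1)}\qquad\forall n\in\mathbb{N}_{0};
\]

(b) if $s=r$, Condition \ref{RC} holds with $k=r$ except that $\omega$ is a positive constant, and every such method satisfies $\|V_{f_{n}}-V_{\ast}\|_{W}\geq c^{n+1}$ for all $n$.
\end{theorem}

\begin{proof}
\emph{The model.} Put
\[
c:=(r-1)\Big(\frac{\alpha^{2}}{4r}\Big)^{r/(r-1)},\qquad d_{0}:=1,\qquad d_{n+1}:=cd_{n}^{p},\qquad h_{n}:=d_{n}^{1/s}\leq1,
\]
where $p=1$ if $s=r$. Fix an odd $C^{\infty}$ function $\psi$ with compact support such that $\psi(t)=t$ on $[0,1]$ and $0\leq\psi(t)\leq\min\{t,2\}$ for $t\geq0$.

The state space is the disjoint union, over $n\in\mathbb{N}_{0}$, of the sets
\[
S_{n}:=\{(n,-1),(n,0),(n,1)\},\qquad S_{n}':=\{y_{n},z_{n}\}.
\]
The cost is $a^{r}$ at every state except $(0,0)$, where it is $a^{r}+1-\alpha$. The states of $S_{0}$ are absorbing. From $y_{n}$ the system moves to $(n,0)$. From $z_{n}$ it moves to $(n,1)$ or $(n,-1)$ with equal probabilities. From $(n+1,\sigma)$ it moves to $y_{n}$ with probability
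\[
\frac{1}{2}-\frac{\sigma}{4}\psi(a/h_{n}),
\]
and to $z_{n}$ otherwise. Conditions \ref{GC} and \ref{CC} clearly hold.

\emph{The optimal cost.} The claim is that
\begin{equation}
V_{\ast}(n,0)-V_{\ast}(n,\pm1)=d_{n}. \label{GAP}
\end{equation}
This holds for $n=0$. If it holds for $n$, then $V_{\ast}(y_{n})-V_{\ast}(z_{n})=\alpha d_{n}$. So, up to a constant independent of $\sigma$ and $a$, $LV_{\ast}((n+1,\sigma),a)$ equals
\[
w_{\sigma}(a):=a^{r}-\sigma\ell h_{n}\psi(a/h_{n}),\qquad\ell:=\frac{\alpha^{2}d_{n}}{4h_{n}}\leq h_{n}^{r-1}.
\]
Let $b:=(\ell/r)^{1/(r-1)}\leq h_{n}$. Then $w_{1}(b)=-(r-1)b^{r}=-d_{n+1}$. For $a\geq0$,
\[
w_{1}(a)-w_{1}(b)\geq a^{r}-b^{r}-rb^{r-1}(a-b)\geq\mu_{r}|a-b|^{r},
\]
where, by Taylor's formula and homogeneity, one may take
\[
\mu_{r}:=\inf_{y\in\mathbb{R}}r(r-1)\int_{0}^{1}(1-t)(y+t)^{r-2}dt>0.
\]
For $a<0$,
\[
w_{1}(a)-w_{1}(b)\geq|a|^{r}+b^{r}\geq2^{1-r}|a-b|^{r}.
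\]
Since $w_{-1}(a)=w_{1}(-a)$ and $w_{0}(a)=a^{r}$, this proves (\ref{GAP}) for $n+1$. It also proves Condition \ref{RC}(a), because $\Phi(x,a)=a^{r}$ at all the remaining states.

Condition \ref{RC}(b) holds with $R=1$ and $\eta=1/2$. All the derivatives of $\psi$ are bounded. Hence its Taylor polynomial of degree $\lceil s\rceil-1$, at any point, has remainder at most $Ht^{s}$ at distance $t$, with a fixed $H$. Since $\ell h_{n}\leq h_{n}^{s}$, the same is true of $\ell h_{n}\psi(\cdot/h_{n})$. As $a^{r}$ is a polynomial, Condition \ref{RC}(c) holds with $\omega(t)=Ht^{s-r}$ and $k=\max\{r,\lceil s\rceil-1\}$.

\emph{Local methods.} Let $n\geq1$, and let $f\in\mathbb{F}$ be constant on each of the sets $S_{n}$, $S_{n}'$ and $S_{n+1}$. Then $V_{f}(n,\sigma)$ is affine in $\sigma$, so
\begin{equation}
V_{f}(n,0)=\tfrac{1}{2}\big[V_{f}(n,1)+V_{f}(n,-1)\big]. \label{AFF}
\end{equation}
Consequently $V_{f}$ is constant on $S_{n}'$, and hence also on $S_{n+1}$.

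Now take a local method with constant $f_{0}$. The following statement holds for every $j$: for all $n\geq j+1$, the policy $f_{j}$ is constant on $S_{n}$ and on $S_{n}'$, and $U_{j}$ is constant on $S_{n}'$ and on $S_{n+1}$. For $j=0$ it follows from the preceding paragraph. Assume it for $j$, and let $n\geq j+2$. Then $U_{j}$ is constant on each of $S_{n-1}'$, $S_{n}$ and $S_{n}'$. So $I_{j}$, and with it $f_{j+1}$, is constant on $S_{n}$ and on $S_{n}'$. As this holds for all $n\geq j+2$, the preceding paragraph shows that $V_{f_{j+1}}$ is constant on $S_{n}'$ and on $S_{n+1}$. So is $I_{j}$, and therefore so is $U_{j+1}$. This completes the induction.

In particular, (\ref{AFF}) holds for $f=f_{j}$ and $n=j+1$. By (\ref{GAP}), the function $e:=V_{f_{j}}-V_{\ast}\geq0$ satisfies
\[
\tfrac{1}{2}\big[e(n,1)+e(n,-1)\big]=e(n,0)+d_{j+1}\geq d_{j+1}.
\]
Solving the recursion for $d_{j+1}$ gives both bounds.
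\end{proof}

\medskip
The next theorem concerns the \emph{envelope algorithm} of \cite{VL}, in which $f_{n+1}$ is any selector satisfying $T_{f_{n+1}}V_{f_{n}}^{e}=TV_{f_{n}}^{e}$. For bounded costs its error decreases at least by the factor $\alpha$ at each stage \cite[Corollary 4.3]{VL}.

\begin{theorem}
\label{LQ}Let $0<\alpha'<\alpha<1$. There are $\lambda\in(0,1)$ and $\bar{x}>1$ such that the model
\[
X=A(x)=[-1,\bar{x}],\qquad x_{t+1}=a_{t},\qquad C(x,a)=(a-\lambda x)^{2}+\tfrac{1}{2}(x^{2}-\alpha a^{2})
\]
has a positive definite cost and the following properties:\smallskip

(a) there are a $C^{\infty}$ policy $f_{0}$ and constants $c>0$ and $\theta\in(\sqrt{\alpha'},1)$ such that every run of the envelope algorithm from $f_{0}$ satisfies
\[
V_{f_{n}}(0)-V_{\ast}(0)=c\,\theta^{2n}\qquad\forall n\geq1;
\]

(b) the algorithm of Section \ref{ALG} with $k\geq2$ satisfies $\delta_{n+1}\leq K\delta_{n}^{2}$ and $\delta_{n}\to0$ from every initial policy.
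\end{theorem}

\begin{proof}
The cost is positive definite for small $\lambda$. By telescoping, a trajectory costs
\[
\tfrac{1}{2}x_{0}^{2}+\sum_{t=0}^{\infty}\alpha^{t}(x_{t+1}-\lambda x_{t})^{2}.
\]
So $V_{\ast}(x)=x^{2}/2$ and, with $W\equiv1$, $\Phi(x,a)=(a-\lambda x)^{2}$. Part (b) is Theorem \ref{MAIN}(c) with $r=2$ and $s=\infty$.

For (a) put $e_{n}:=V_{f_{n}}-V_{\ast}\geq0$. The action $f_{n+1}(x)$ minimizes
\[
(a-\lambda x)^{2}+\alpha e_{n}^{e}(a).
\]
The proof constructs a policy with a jump that the algorithm reproduces at smaller and smaller scales.

\emph{Choice of the constants.} Let $\rho:=3/\sqrt{1-\alpha}$ and $I:=[-\rho,\rho]$. For $\theta$ in a small closed neighborhood of $\sqrt{\alpha}$ contained in $(\sqrt{\alpha'},1)$, define
\begin{align*}
\ell(x)&:=\frac{\lambda x+\alpha\lambda/\theta}{1+\alpha\lambda^{2}},\\
E_{-}(x)&:=(1+\lambda x)^{2}+\frac{\alpha(1-\lambda)^{2}}{1-\alpha},\\
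E_{+}(x)&:=(\ell(x)-\lambda x)^{2}+\alpha E_{-}(\ell(x)).
\end{align*}
As $\lambda\to0$, these functions tend to the constants $0$, $1/(1-\alpha)$ and $\alpha/(1-\alpha)$, respectively, in $C^{1}(I)$ and uniformly in $\theta$. Let
\[
m_{-}(x):=\min_{a\in\mathbb{R}}\big[(a-\lambda x)^{2}+\alpha E_{-}(a)\big],\qquad m_{+}(x):=(\theta-\lambda x)^{2}+\alpha E_{+}(\theta).
\]
The minimum is attained only at
\[
a_{-}(x):=\frac{\lambda x-\alpha\lambda}{1+\alpha\lambda^{2}}=-\theta\,\ell(-x/\theta).
\]
One has $m_{-}\to\alpha/(1-\alpha)$ and $m_{+}-m_{-}\to\theta^{2}-\alpha$ uniformly. By the intermediate value theorem, for small $\lambda$ there is $\theta=\theta(\lambda)$, tending to $\sqrt{\alpha}$, with $m_{+}(-\theta^{2})=m_{-}(-\theta^{2})$.

Fix $\lambda$ so small that, for all $x\in I$:
\begin{itemize}
\item $|\ell(x)|<\theta$ and $|a_{-}(x)|<\theta$, and $0<E_{+}(\theta)<E_{-}(\theta)$;
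\item $a\mapsto(a-\lambda x)^{2}+\alpha E_{+}(a)$ is strictly increasing on $[\theta,\rho]$;
\item $\theta^{-2}m_{-}(x)<\rho^{2}(1-\lambda)^{2}$.
\end{itemize}
Since $(m_{+}-m_{-})'(x)=-2\lambda(\theta-a_{-}(x))<0$, on $I$ one has
\begin{equation}
m_{+}(x)<m_{-}(x)\ \text{ if }x>-\theta^{2},\qquad m_{+}(x)>m_{-}(x)\ \text{ if }x<-\theta^{2}. \label{SIGN}
\end{equation}

\emph{The induction step.} For $0<|\sigma|\leq1$, say that $f$ has \emph{scale} $\sigma$ if, for all $x\in I$ with $\sigma x\in X$,
\[
\frac{f(\sigma x)}{\sigma}=
\begin{cases}
-1 & \text{if }x<\theta,\\
\ell(x) & \text{if }x>\theta,
\end{cases}
\]
and one of the two formulas holds at $x=\theta$.

Suppose that $f_{n}$ has scale $\sigma$. In the rescaled variable, a state $x<\theta$ moves to $-1$ and stays there, and a state $x>\theta$ moves first to $\ell(x)\in(-1,\theta)$. So $\sigma^{-2}e_{n}(\sigma x)$ equals $E_{-}(x)$ for $x<\theta$, equals $E_{+}(x)$ for $x>\theta$, and is one of these values at $\theta$. Hence, for $|a|<\rho$, $\sigma^{-2}e_{n}^{e}(\sigma a)$ equals $E_{-}(a)$ if $a<\theta$ and $E_{+}(a)$ if $a\geq\theta$.

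Now let $x\in I$ and minimize $(a-\lambda x)^{2}+\alpha\sigma^{-2}e_{n}^{e}(\sigma a)$ subject to $\sigma a\in X$. Points with $|a|\geq\rho$ give at least $\rho^{2}(1-\lambda)^{2}>m_{-}(x)$. On $(-\rho,\theta)$ the unique minimizer is $a_{-}(x)$, with value $m_{-}(x)$. On $[\theta,\rho)$ it is $\theta$, with value $m_{+}(x)$. By (\ref{SIGN}), $f_{n+1}(\sigma x)/\sigma$ equals $\theta$ for $x>-\theta^{2}$, equals $a_{-}(x)$ for $x<-\theta^{2}$, and is one of these at $-\theta^{2}$. Replacing $x$ by $-\theta x$ shows that $f_{n+1}$ has scale $-\theta\sigma$.

Thus, if $f_{1}$ has scale $1$, then $e_{n}(0)=\theta^{2(n-1)}E_{-}(0)$ for all $n\geq1$.

\emph{The initial policy.} Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi(t)\leq\max\{1-t,0\}$. For $0<\zeta<1-\theta$ define on $[-1,\rho]$
\[
w(a):=\theta^{-2}E_{-}(-\theta a)-J\chi\Big(\frac{a+1}{\zeta}\Big),\qquad J:=\frac{E_{-}(\theta)-E_{+}(\theta)}{\theta^{2}}>0.
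\]
On $[-1,-1+\zeta]$ the second term exceeds its value at $-1$ by at least $J(a+1)/\zeta$. So $\zeta$ can be fixed so small that $w>0$ and, for every $x\in I$, the function $(a-\lambda x)^{2}+\alpha w(a)$ is larger on $(-1,-1+\zeta]$ than at $-1$. Extend $w$ to a smooth nonnegative function on $[-1,\infty)$ that vanishes on $[\rho+1,\infty)$. Put
\[
f_{0}(x):=\lambda x+\sqrt{(\rho+2)^{2}+w(x)}.
\]
For large $\bar{x}$, this function maps $X$ into $[\rho+1,\bar{x}]$. The evaluation equation then gives $e_{0}=w+(\rho+2)^{2}/(1-\alpha)$.

For $x\in I\cap X$, the function $(a-\lambda x)^{2}+\alpha w(a)$ has the value $\theta^{-2}m_{+}(-\theta x)$ at $a=-1$. On $[-1+\zeta,\rho]$ its unique minimizer is $\ell(x)$, with value $\theta^{-2}m_{-}(-\theta x)$. Points $a\geq\rho$ give more than this. By (\ref{SIGN}), $f_{1}$ has scale $1$.
\end{proof}

\begin{remark}
Part (a) also holds for the standard PI algorithm, for as long as its minima are attained. Indeed, attainment at the state $0$ forces $e_{n}$ to take the lower of its two possible values at the jump, and then the proof is unchanged. The initial policy is nonlinear and specially chosen, so there is no conflict with \cite{Hewer}.
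\end{remark}

\section{A class of nonconvex regulator problems}
\label{APP}

Consider a deterministic system $x_{t+1}=F(x_{t},a_{t})$ on $X\subset\mathbb{R}^{d}$ with bounded cost, and suppose that Condition \ref{CC} holds with $W\equiv1$. In the next theorem, away from the origin, the cost may be discontinuous, the constraints may bind and the optimal action need not be unique. The stability estimate in the proof is of a known type \cite{Postoyan}. The smoothness of the value function near the equilibrium is a discounted discrete-time version of a result of Lukes \cite{Lukes}.

\begin{theorem}
\label{REG}In this setting, suppose that:\smallskip

(i) $(0,0)$ is an interior point of $\mathbb{K}$ in $\mathbb{R}^{d+m}$, and $F$ and $C$ vanish at this point and are $C^{\infty}$ near it;\smallskip

(ii) for some constants $b\geq c>0$, one has $C(x,a)\geq c(|x|^{2}+|a|^{2})$ on $\mathbb{K}$, and some policy $\pi$ satisfies $V_{\pi}(x)\leq b|x|^{2}$ on $X$;\smallskip

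(iii) $\alpha>1-c/b$.\smallskip

\noindent Then, for each $k\geq2$, there are $N$ and $K$ such that the algorithm of Section \ref{ALG}, from any initial policy, satisfies
\[
\varepsilon_{n+N+1}\leq K\varepsilon_{n}^{2k/(k+1)}
\]
for all large $n$. In particular, it finds a policy that is $\varepsilon$-optimal at every state in $O(\log\log(1/\varepsilon))$ iterations.
\end{theorem}

\begin{proof}
It suffices to verify the hypotheses of Corollary \ref{ABS} with $r=2$ and $s=k+1$.

\emph{Stability.} Put $\kappa:=(1-c/b)/\alpha<1$. Since $C(x,a)\geq(c/b)V_{\ast}(x)$, the optimality equation gives, along the trajectories of $f_{\ast}$,
\begin{equation}
c(|x_{t}|^{2}+|a_{t}|^{2})\leq V_{\ast}(x_{t})\leq\kappa^{t}V_{\ast}(x_{0})\leq b\kappa^{t}|x_{0}|^{2}. \label{STAB}
\end{equation}

\emph{The linearized problem.} Let $F_{1}$ be the linear part of $F$ and $C_{2}$ the quadratic part of $C$ at the origin. Then $C_{2}(x,a)\geq c(|x|^{2}+|a|^{2})$. Take the optimal trajectory from $\epsilon x$, divide it by $\epsilon$, and let $\epsilon\to0$ along a subsequence. By (\ref{STAB}) and Fatou's lemma, this gives a trajectory of $F_{1}$ from $x$ whose discounted $C_{2}$-cost is at most $b|x|^{2}$.

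The finite horizon values of the problem $(F_{1},C_{2})$ therefore increase to a quadratic form $P$ with $c|x|^{2}\leq P(x)\leq b|x|^{2}$. It satisfies the Riccati equation, that is,
\[
C_{2}(x,a)+\alpha P(F_{1}(x,a))-P(x)=S(a-Dx)
\]
for a matrix $D$ and a quadratic form $S\geq c|\cdot|^{2}$. It follows that $P(F_{1}(x,Dx))\leq\kappa P(x)$. So the matrix of $x\mapsto F_{1}(x,Dx)$ has spectral radius less than one.

\emph{Smoothness of $V_{\ast}$ near the origin.} Use the control variable $z=a-Dx$ and put
\[
\tilde{F}(x,z):=F(x,Dx+z),\qquad\tilde{C}(x,z):=C(x,Dx+z)+\alpha P(\tilde{F}(x,z))-P(x).
\]
Then $\tilde{C}(x,z)=S(z)+O(|x|^{3}+|z|^{3})$. For $(x,\mathbf{z})$ near the origin of $\mathbb{R}^{d}\times\ell^{\infty}(\mathbb{R}^{m})$, consider the equations
\[
x_{0}=x,\qquad x_{t+1}=\tilde{F}(x_{t},z_{t}),\qquad y_{t}=\tilde{C}_{x}(x_{t},z_{t})+\alpha\tilde{F}_{x}(x_{t},z_{t})^{\top}y_{t+1}.
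\]
As $\tilde{F}_{x}(0,0)$ has spectral radius less than one, their linearization in $(x_{t},y_{t})_{t\geq0}$ is invertible on $\ell^{\infty}$. By the implicit function theorem they have a small bounded solution that is smooth in $(x,\mathbf{z})$, and $\sup_{t}|y_{t}|=O(|x|^{2}+\|\mathbf{z}\|^{2})$.

These trajectories are admissible by (i). Their cost is $P(x)+J(x,\mathbf{z})$, where $J:=\sum_{t}\alpha^{t}\tilde{C}(x_{t},z_{t})$ is smooth. Summation by parts gives $\partial J/\partial z_{t}=\alpha^{t}G_{t}$, where
\[
G_{t}:=\tilde{C}_{z}(x_{t},z_{t})+\alpha\tilde{F}_{z}(x_{t},z_{t})^{\top}y_{t+1}=\nabla S(z_{t})+O(|x|^{2}+\|\mathbf{z}\|^{2}).
\]
By the implicit function theorem again, the system $G_{t}=0$, $t\geq0$, has a unique small solution $\mathbf{z}(x)\in\ell^{\infty}$. It is smooth and of size $O(|x|^{2})$.

For small $x$, the optimal control sequence is small in $\ell^{\infty}$ by (\ref{STAB}). It minimizes $J(x,\cdot)$, so it equals $\mathbf{z}(x)$. Hence $V_{\ast}(x)=P(x)+J(x,\mathbf{z}(x))$ is smooth near $0$, and $V_{\ast}(x)=P(x)+O(|x|^{3})$.

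\emph{The set $X_{0}$.} It follows that $\Phi$ is smooth near $(0,0)$, with quadratic part $S(a-Dx)$. Choose $\rho>0$ such that the set $\{|x|\leq\rho,|a|\leq\rho\}$ lies in the interior of $\mathbb{K}$, the functions $\Phi$ and $V_{\ast}\circ F$ are smooth on it, and the Hessian of $\Phi$ in $a$ is there at least $c$ times the identity. Let
\[
X_{0}:=\{x\in X:V_{\ast}(x)\leq c\rho^{2}/4\}.
\]
For $x\in X_{0}$, (\ref{STAB}) gives $|x|\leq\rho/2$ and $|f_{\ast}(x)|\leq\rho/2$. If $|a|\leq\rho$, then $\Phi(x,a)\geq(c/2)|a-f_{\ast}(x)|^{2}$. If $|a|>\rho$, then
\[
\Phi(x,a)\geq c|a|^{2}-c\rho^{2}/4\geq(c/3)|a-f_{\ast}(x)|^{2}.
\]
With Taylor's formula, this gives Condition \ref{RC} on $X_{0}$ for $r=2$, $s=k+1$, $\eta=1$ and any $R\leq\rho/2$.

On $X_{0}$ one has $V_{\ast}(F(x,f_{\ast}(x)))\leq\kappa c\rho^{2}/4$, and $V_{\ast}\circ F$ is Lipschitz on $\{|x|\leq\rho,|a|\leq\rho\}$. So hypothesis (ii) of Corollary \ref{ABS} holds for small $R$. Hypothesis (iii) follows from (\ref{STAB}), because $V_{\ast}$ is bounded.
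\end{proof}

\begin{remark}
For small $\lambda$, the model of Theorem \ref{LQ} satisfies the assumptions of Theorem \ref{REG}, with $b=1/2$ and $c$ close to $1/2$. Thus, within this class, the envelope algorithm can require a number of iterations proportional to $\log(1/\varepsilon)$, whereas $O(\log\log(1/\varepsilon))$ iterations always suffice with the polynomial fit.
\end{remark}

\end{document}
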